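# The price of playing vertices in linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

For the linear bandit problem over a polytope in $\mathbb R^n$, with the loss of every vertex in $[-1,1]$, we compare forecasters that must play vertices with forecasters that may play any point. We construct a polytope on which the former have regret $\tilde\Omega(n\sqrt T)$ for $T\ge n^2$, even against i.i.d. losses. On the same polytope, an efficient forecaster playing inner points has high-probability regret $\tilde O(\sqrt{nT})$ against adaptive adversaries, for $T\le 4^n$. Against adaptive adversaries no polytope has a larger gap, up to logarithmic factors. For 0/1 polytopes and adaptive adversaries, the restriction to vertices can multiply the time needed to reach average regret $1/\ln^2 n$ by $\sqrt n$ and by no more, again up to logarithmic factors.

## 1 Introduction

Let $A\subseteq\mathbb R^n$ be the vertex set of a polytope $P$. In round $t$ an adversary picks a loss vector $L_t$ with $|L_t^\top x|\le1$ on $A$. The forecaster picks an action $x_t$ and sees only the number $L_t^\top x_t$. Its *regret* is
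$$R_T=\sum_{t=1}^T L_t^\top x_t-\min_{x\in A}\sum_{t=1}^T L_t^\top x .$$

Braun and Pokutta [2016] extended CombEXP [Combes et al., 2015] to arbitrary polytopes and proved a high-probability regret of $O(T^{2/3})$. Their algorithm maintains a point of $P$, decomposes it into few vertices, and plays one of these at random. They remark that results on convex bandits do not cover their setting, because there all points of $P$ are actions.

The dependence on $T$ has since been improved to $\tilde O(\sqrt T)$. We study the limit that the restriction to vertices puts on further improvement. The restriction may look harmless: the best action in hindsight is a vertex, and random rounding preserves expected loss. However, rounding changes the *observation*. We show that this can cost a factor $\sqrt n$ in regret, whatever the algorithm and its running time.

### Related work

Lee et al. [2020] gave an efficient algorithm with high-probability regret $\tilde O(\mathrm{poly}(n)\sqrt T)$ on convex bodies. Zimmert and Lattimore [2022] obtained $O(\sqrt{nT\ln(N/\delta)})$ for $N$ actions. Oracle-efficient algorithms that play vertices appear in Ito et al. [2019a] and Wei [2026].

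The closest work is Shamir [2015], who pointed out that lower bounds need not pass from a set to its convex hull. His example restricts the loss vectors to a finite set, so that the digits of one observation reveal the whole vector. Without that restriction, he showed that the solid simplex and cube have essentially the same regret as their vertex sets at long horizons.

Shamir also showed that noise in a single direction raises the regret of a ball from $\sqrt{nT}$ to $n\sqrt T$ when the ball is moved off the origin. Inner points of a cylinder avoid this noise, which helps in pure exploration. But they are too costly to play, and he proved that the cylinder still has regret of order $n\sqrt T$ at long horizons. Our lower bounds for vertices build on his use of noise, as do the combinatorial lower bounds of Cohen et al. [2017] and Ito et al. [2019b]. We know of no earlier polynomial gap between the $\sqrt T$ rates of a set and its hull with unrestricted losses, and of no polynomial gap for 0/1 polytopes in this model.

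On the centered ball, Bubeck et al. [2012] proved regret $\tilde O(\sqrt{nT})$ in expectation, and Mayo [2026] proved it with high probability. Algorithm 1 uses their potential, with a correction term of the kind used by Abernethy and Rakhlin [2009] and Mayo [2026]. It places this ball forecaster under EXP3.P [Auer et al., 2002] and compensates it with a bonus, as in Luo et al. [2022].

### Contribution

The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\ln(nT/\delta)$, where $\delta$ is the failure probability.

(i) *A gap of $\sqrt n$.* On a polytope with a linear programming formulation of size $O(n^2)$, inner points allow regret $\tilde O(\sqrt{nT})$ and vertices force $\tilde\Omega(n\sqrt T)$, for $n^2\le T\le 4^n$. The lower bound persists if the forecaster may play convex combinations of up to $n/2$ vertices (Theorem 3.1). So even playing a sparse decomposition itself, instead of sampling from it, does not help.

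(ii) *A gap for combinatorial actions.* On an explicit 0/1 polytope, exploration at inner points gives regret $\tilde O(n^{1/3}T^{2/3})$. Vertices force $\tilde\Omega(\min\{T,n^{3/4}\sqrt T\})$ (Theorem 4.1).

(iii) *Optimality against adaptive adversaries.* The ratio of the two minimax regrets is always $\tilde O(\sqrt n)$, and it is $\tilde O(n^{1/4})$ for 0/1 polytopes (Theorem 5.1). The first example is thus extremal for regret. The second is extremal among 0/1 polytopes for learning time (Corollary 5.4).

In (i) and (ii), the upper bounds hold with high probability against adaptive adversaries, and the lower bounds hold in expectation against i.i.d. losses.

### Outline

Section 2 fixes the notation. Sections 3 and 4 present the two examples, and Section 5 bounds the gap in general. The appendices contain the concentration inequalities, a truncation lemma, and an information bound used for both examples.

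## 2 Preliminaries

We work with *gain vectors* $G_t=-L_t$ and write $r_t=G_t^\top x_t$ for the observed gain. Let $\|G\|_A=\max_{x\in A}|G^\top x|$, and call $G$ *valid* if $\|G\|_A\le1$. Unmarked norms are Euclidean, and $\mathbf 1$ is the all-ones vector.

An *adaptive* adversary chooses a valid $G_t$ knowing $x_1,\dots,x_{t-1}$. For $X\in\{A,P\}$, let $\mathcal R_T(X)$ be the minimax value of $\mathbb E R_T$ for forecasters playing in $X$ against adaptive adversaries. Clearly $\mathcal R_T(P)\le\mathcal R_T(A)\le 2T$. Forecasters know $T$ and $\delta$.

Throughout, $\Lambda=\ln(nT)$ and $n$ exceeds a sufficiently large absolute constant. The notations $O$ and $\Omega$ hide only absolute constants, and $c$ denotes a sufficiently small positive absolute constant. The adversaries in our lower bounds do not depend on the forecaster's strategy, so there we may assume that the forecaster is deterministic.

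Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds and $G_t$. Suppose $\mathbb E_te^{X_t}\le e^{c_t}$, where $c_t$ is determined by the same information. Markov's inequality for the resulting supermartingale gives, with probability at least $1-\delta$,
$$\sum_{t=1}^T X_t\le\sum_{t=1}^T c_t+\ln\frac1\delta. \tag{1}$$

## 3 A regret gap of $\sqrt n$

Let $d=\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$, and let $\mathbb B$ be the unit ball of $\mathbb R^d$. By Ben-Tal and Nemirovski [2001], for $0<\alpha\le1/2$ there is a polytope $Q$ with $\mathbb B\subseteq Q\subseteq(1+\alpha)\mathbb B$ that is the projection of a system with $O(d\ln(1/\alpha))$ variables and linear inequalities. Fix such a $Q$ for $\alpha=2^{-n}$.

In $\mathbb R^m$ let $v_0=-\mathbf 1$ and $v_j=e_j$ for $1\le j\le m$, so that $\sum_{j=0}^m v_j=0$. Define
$$P=\operatorname{conv}\Big(\,(Q\times\{v_1\})\ \cup\ \{(0,2v_1)\}\ \cup\ \{(0,v_j):j\ne1\}\Big).$$
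We call $Q\times\{v_1\}$ the *disk* and $(0,2v_1)$ the *apex*. The vertex set $A$ consists of the vertices of the disk and the other $m+1$ listed points, which we denote by $a_1,\dots,a_{m+1}$. Linear optimization over $P$ takes one linear program of size $O(n^2)$ and $m+1$ comparisons.

Write $G_t=(\theta_t,g_t)$. Validity on the disk implies $\|\theta_t\|\le1$. Averaging a point of the disk with all $(0,v_j)$, $j\ne1$, cancels the second component. Hence
$$\Big(\frac{\sigma}{(m+1)\sqrt d},\,0\Big)\in P\qquad\text{for all }\sigma\in\{\pm1\}^d .$$
To *probe* is to play this point for a uniformly random $\sigma$. A probe reveals $\theta_t^\top\sigma$, with no interference from $g_t$.

The apex makes probes affordable. Choosing between a probe and the apex by a fair coin gives mean action $(0,v_1)$, the center of the disk. So in expectation, this choice costs the same as exploring inside the disk.

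Algorithm 1 uses $K=m+2$ *arms*. Arm $0$ stands for the disk, and arm $j\ge1$ for $a_j$.

> **Algorithm 1.**
> Set $\eta=\sqrt{\ln(nT/\delta)/(nT)}$, $\gamma=51n\eta$, $b_0=\gamma$, and $b_j=\eta$ for $j\ge1$. Start with $\Theta_1=0\in\mathbb R^d$ and $S_1=0\in\mathbb R^K$. In round $t$:
>
> 1. Let $s_t=1/(1+\eta\|\Theta_t\|)$, let $u_t=\Theta_t/\|\Theta_t\|$ (any unit vector if $\Theta_t=0$), and let $y_t=(1-s_t)u_t$.
> 2. Let $p_t$ be the distribution with $p_{t,j}\propto e^{\eta S_{t,j}}$, and let $\pi_{t,j}=(1-2\gamma)p_{t,j}+\gamma/K$.
> 3. Select arm $J_t=j$ with probability $\pi_{t,j}$. With the remaining probability $\gamma$, select no arm and probe.
> 4. If $J_t=j\ge1$, play $a_j$. If $J_t=0$, play $(u_t,v_1)$, play the apex, or probe, with probabilities $1-s_t$, $s_t/2$, $s_t/2$.
> 5. Let $q_t=\gamma+\pi_{t,0}s_t/2$ be the total probability of probing. Set $\hat\theta_t=(\theta_t^\top\sigma_t)\sigma_t/q_t$ after a probe with signs $\sigma_t$, and $\hat\theta_t=0$ otherwise. Set $\hat r_{t,j}=r_t\,\mathbb 1[J_t=j]/\pi_{t,j}$.
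> 6. Update $\Theta_{t+1}=\Theta_t+\hat\theta_t-14n\eta\,u_t/q_t$ and $S_{t+1,j}=S_{t,j}+\hat r_{t,j}+b_j/\pi_{t,j}$.

If $\gamma>1/4$, the algorithm instead plays arbitrarily, as the bound below then follows from $R_T\le2T$.

**Theorem 3.1 (Vertices versus inner points).** *The polytope $P$ has the following properties.*

*(i) Inner points. Let $T\le4^n$ and $0<\delta<1/4$. Algorithm 1 uses $O(n)$ operations per round. Against every adaptive adversary, with probability at least $1-4\delta$,*
$$R_T=O\Big(\sqrt{nT\ln(nT/\delta)}\Big).$$

*(ii) Vertices. For every $T$, and every forecaster whose actions are convex combinations of at most $n/2$ vertices, there are valid i.i.d. losses with*
$$\mathbb ER_T=\Omega\Big(\min\big\{T,\ n\sqrt{T/\Lambda}\big\}\Big).$$

*In particular, $\mathcal R_T(A)=\Omega(\sqrt n/\Lambda)\,\mathcal R_T(P)$ for $n^2\le T\le4^n$.*

### 3.1 Proof of Theorem 3.1(i)

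Assume $\gamma\le1/4$. The claim is $R_T=O(\gamma T)$. The quantities $\ln(nT/\delta)/\eta$ and $\sqrt{T\ln(nT/\delta)}$ are both $O(\gamma T)$. Since $K\le n$, we have the basic bounds
$$q_t\ge\gamma,\qquad \pi_{t,j}\ge51\eta,\qquad p_{t,j}\le2\pi_{t,j},\qquad \frac{s_t}{q_t}\le\frac2{\pi_{t,0}} .$$

Let $r_{t,j}=\mathbb E_t\hat r_{t,j}$. For $j\ge1$ this is $G_t^\top a_j$. The mean action of arm $0$ is $(y_t,v_1)$, so $r_{t,0}=G_t^\top(y_t,v_1)$. The regret to a point $(y,v_1)$ of the disk therefore splits as
$$\underbrace{\sum_t\theta_t^\top(y-y_t)}_{\text{Lemma 3.2}}\ +\ \underbrace{\sum_t(r_{t,0}-r_t)}_{\text{Lemma 3.3}} . \tag{2}$$

**Lemma 3.2.** *With probability at least $1-2\delta$, for all $y\in Q$,*
$$\sum_t\theta_t^\top(y-y_t)\le50n\eta\sum_t\frac1{\pi_{t,0}}+O(\gamma T).$$

*Proof.* Fix a $1/T$-net of the unit sphere with at most $(3T)^d$ points. Restricting $y$ to the net lowers the maximum of the left side by at most $2^{-n}T+1\le\sqrt T+1$. So let $u$ be a point of the net, and put $\Delta_t=u-y_t$ and $w_t=\Theta_{t+1}-\Theta_t$.

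Apply Lemma A.1(i) with $v=-n\eta\Delta_t$, whose norm is at most $2n\eta\le q_t/4$. By (1) and a union bound, with probability at least $1-\delta$, for all $u$ in the net,
$$\sum_t\theta_t^\top\Delta_t\le\sum_t\Big(\hat\theta_t^\top\Delta_t+\frac{7n\eta\|\Delta_t\|^2}{q_t}\Big)+\frac{\ln((3T)^d/\delta)}{n\eta}. \tag{3}$$
The last term is $O(\gamma T)$. Furthermore,
$$\|\Delta_t\|^2=s_t^2+2(1-s_t)(1-u_t^\top u)\le s_t+2(1-u_t^\top u)=3s_t-2u_t^\top\Delta_t .$$
So the $t$-th summand on the right of (3) is at most $w_t^\top\Delta_t+21n\eta s_t/q_t$.

Next consider the potential $\phi(\Theta)=\|\Theta\|-\eta^{-1}\ln(1+\eta\|\Theta\|)$. Its gradient is $\Theta/(\eta^{-1}+\|\Theta\|)$, which has norm below $1$ and equals $y_t$ at $\Theta_t$. For every $\Theta$,
$$\nabla\phi(\Theta)-\nabla\phi(\Theta_t)=\eta s_t\big(\Theta-\Theta_t+(\|\Theta_t\|-\|\Theta\|)\nabla\phi(\Theta)\big),$$
and this has norm at most $2\eta s_t\|\Theta-\Theta_t\|$. Integrating along a segment gives
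$$\phi(\Theta_{t+1})\le\phi(\Theta_t)+w_t^\top y_t+\eta s_t\|w_t\|^2 .$$
We have $\|w_t\|\le\|\hat\theta_t\|+1\le d/\gamma+1\le1/\eta$, so $\eta\|\Theta_{T+1}\|\le T$. Summing over $t$ and using $u^\top\Theta_{T+1}\le\|\Theta_{T+1}\|$ yields
$$\sum_tw_t^\top\Delta_t\le\frac{\ln(1+T)}\eta+2\eta T+2\eta\sum_ts_t\|\hat\theta_t\|^2. \tag{4}$$

Finally, $\eta^2s_td/q_t^2\le2\eta^2d/(\pi_{t,0}\gamma)\le1/4$. So Lemma A.1(ii) applies with $\mu=\eta^2s_t$. By (1), with probability at least $1-\delta$,
$$2\eta\sum_ts_t\|\hat\theta_t\|^2\le4d\eta\sum_t\frac{s_t}{q_t}+\frac{2\ln(1/\delta)}\eta. \tag{5}$$
Together, (3)–(5) give $\sum_t\theta_t^\top\Delta_t\le25n\eta\sum_ts_t/q_t+O(\gamma T)$. Now use $s_t/q_t\le2/\pi_{t,0}$. ∎

This bound deteriorates when the disk is rarely selected. The bonus $b_0$ cancels the deterioration.

**Lemma 3.3.** *With probability at least $1-2\delta$, for every arm $j$,*
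$$\sum_t(r_{t,j}-r_t)\le-(b_j-\eta)\sum_t\frac1{\pi_{t,j}}+O(\gamma T).$$

*Proof.* We use $e^x\le1+x+x^2$ for $|x|\le1$. It gives $\mathbb E_te^{-\eta\hat r_{t,j}}\le1-\eta r_{t,j}+\eta^2/\pi_{t,j}$. By (1), with probability at least $1-\delta$, for all $j$,
$$\sum_tr_{t,j}+(b_j-\eta)\sum_t\frac1{\pi_{t,j}}\le S_{T+1,j}+\frac{\ln(K/\delta)}\eta .$$
It remains to show $S_{T+1,j}\le\sum_tr_t+O(\gamma T)$.

The increments $\tilde r_{t,i}=\hat r_{t,i}+b_i/\pi_{t,i}$ satisfy $\eta|\tilde r_{t,i}|\le1$. Telescoping $\ln\sum_ie^{\eta S_{t,i}}$ therefore gives
$$S_{T+1,j}\le\frac{\ln K}\eta+\sum_t\sum_ip_{t,i}\big(\tilde r_{t,i}+\eta\tilde r_{t,i}^2\big).$$
By the basic bounds, the inner sum is at most $r_t+D_t+3\sum_ib_i$, where
$$D_t=\sum_i\Big(p_{t,i}\hat r_{t,i}+\frac{4\eta\,\mathbb 1[J_t=i]}{\pi_{t,i}}\Big)-r_t .$$
Here $\sum_ib_i\le2\gamma$ and $|D_t|\le4$. A probe has mean gain zero, so
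$$\mathbb E_tD_t=\sum_i(p_{t,i}-\pi_{t,i})r_{t,i}+4\eta K\le4\gamma .$$
The Azuma–Hoeffding inequality gives $\sum_tD_t\le O(\gamma T)$ with probability at least $1-\delta$. ∎

Since $b_0-\eta\ge50n\eta$, the two lemmas bound (2) by $O(\gamma T)$. Lemma 3.3 alone bounds the regret to each $a_j$. This proves (i).

### 3.2 Proof of Theorem 3.1(ii)

Let $\nu=c/\sqrt\Lambda$ and $\varepsilon=\min\{1/(4\sqrt d),\ \nu\sqrt{d/T}/36\}$. Draw $\theta\in\mathbb R^d$ once, with independent coordinates equal to $0,\varepsilon,-\varepsilon$ with probabilities $1/2,1/4,1/4$.

In each round draw independent standard Gaussians $\xi_0,\dots,\xi_m$, with average $\bar\xi$. Let $G_t=(\theta,g_t)$, where
$$g_t^\top v_j=\nu(\xi_j-\bar\xi)\qquad(0\le j\le m).$$
These equations are consistent because both sides sum to zero over $j$. We have $\|G_t\|_A\le1/2+4\nu\max_j|\xi_j|$, so Lemma B.1 applies.

Let $(y,z)$ be a convex combination of at most $m$ vertices, with total weight $\lambda$ on the disk. Then $\|y\|\le2\lambda$ and $z=\sum_j\mu_jv_j$, where $\mu_1\ge\lambda$ and $\mu_j$ is the weight of $(0,v_j)$ for $j\neq 1$. If $\lambda>0$, one of these $m$ vertices is unused, so some $\mu_j$ is zero. Writing $\bar\mu$ for the average of the $\mu_j$, we get
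$$\operatorname{Var}(g_t^\top z)=\nu^2\sum_j(\mu_j-\bar\mu)^2\ge\frac{\nu^2\lambda^2}2\ge\frac{\nu^2\|y\|^2}9 .$$
This holds trivially for $\lambda=0$ as well.

Apply Lemma C.1 with $k=d$, $l=1$, $\rho=2$ and $\tau=\nu/3$. The forecaster's expected gain per round is at most $9\varepsilon^2\sqrt T/\nu\le\varepsilon\sqrt d/4$. The point $(\theta/(\varepsilon\sqrt d),v_1)\in P$ has expected gain $\varepsilon\sqrt d/2$. Hence $\mathbb ER_T\ge\varepsilon\sqrt d\,T/4$. Truncating by Lemma B.1 and fixing the worst $\theta$ proves (ii).

The last sentence of the theorem follows by taking $\delta=1/(8T)$ in (i). ∎

## 4 A regret gap for combinatorial actions

The polytope above is built from a ball. We now show that a polynomial gap occurs for 0/1 actions too, at moderate horizons. Let $d=k^2$, $n=k^2+k$, and
$$A=\big\{(y,e_j):y\in\{0,1\}^d,\ \mathbf 1^\top y=k,\ 1\le j\le k\big\}\cup\{\mathbf 1\}\subseteq\{0,1\}^n .$$
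These are the bases of a partition matroid, together with its whole ground set. Let $P=\operatorname{conv}A$.

**Theorem 4.1.** *Let $T\ge1$ and $0<\delta<1/3$.*

*(i) Inner points. There is a forecaster playing in $P$ that, against every adaptive adversary and with probability at least $1-3\delta$, has regret*
$$R_T=O\big((n\ln(n/\delta))^{1/3}\,T^{2/3}\big).$$

*(ii) Vertices. For every forecaster playing in $A$ there are valid i.i.d. losses with*
$$\mathbb ER_T=\Omega\Big(\min\big\{T,\ n^{3/4}\sqrt{T/\Lambda}\big\}\Big).$$

Taking $T\approx n^{3/2}$ shows that a bound of the form $CT^{2/3}$ for a vertex forecaster, such as CombEXP, must have $C=\tilde\Omega(n^{1/2})$ here. Inner points achieve $C=\tilde O(n^{1/3})$.

Write $G=(\theta,g)$, and let $\theta^\circ$ be $\theta$ with its average subtracted from every coordinate.

**Lemma 4.2.** *If $G$ is valid, then $\|\theta^\circ\|^2\le76$.*

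*Proof.* Let $y$ be the indicator of a $k$-set. Both $(y,\mathbf 1/k)$ and $(\mathbf 1/k,\mathbf 1/k)$ lie in $P$, and their gains differ by $y^\top\theta^\circ$. So any $k$ entries of $\theta^\circ$ have their sum in $[-2,2]$.

Hence the $k$-th largest entry is at most $2/k$, and the $k$-th smallest is at least $-2/k$. The entries between them contribute at most $4$ to $\|\theta^\circ\|^2$. The $k$ largest entries are each at least $-2/k$ and sum to at most $2$. Their $\ell_1$-norm is thus at most $6$, and they contribute at most $36$. The same holds for the $k$ smallest entries. ∎

*Proof of Theorem 4.1(i).* Let $D=\ln(|A|/\delta)$, $\gamma=(kD/T)^{1/3}$ and $\eta=\gamma^2/(36k)$. Since $|A|\le n^{k+1}$, we have $kD\le n\ln(n/\delta)$. It suffices to prove $R_T=O(\gamma T)$, and we may assume $\gamma\le1/2$.

Define the *anchors* $a_0=\mathbf 1$ and $a_j=(\mathbf 1/k,e_j)$ for $1\le j\le k$. Then $G^\top(y,e_j)=G^\top a_j+y^\top\theta^\circ$.

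In this section a *probe* draws a uniform $\sigma\in\{\pm1\}^d$, with average $\bar\sigma$, and plays
$$\Big(\frac{\mathbf 1}k+\frac{\sigma-\bar\sigma\mathbf 1}{2k},\ \frac{\mathbf 1}k\Big).$$
The first component has entries in $[0,1]$ summing to $k$, so the point lies in $P$. The observed gain satisfies
$$2k\,r_t=2G_t^\top\mathbf 1+\sigma^\top\theta_t^\circ,\qquad\text{where}\quad(2G_t^\top\mathbf 1)^2+\|\theta_t^\circ\|^2\le4+76<9^2 .$$

The forecaster probes with probability $\gamma$ and explores each anchor with probability $\gamma/(k+1)$. Otherwise it samples a vertex from $p_t(x)\propto\exp(\eta\sum_{s<t}\hat g_s(x))$, with estimates $\hat g_s$ defined as follows.

Put $\hat\theta_t=2kr_t\sigma/\gamma$ after a probe, and $\hat r_{t,j}=(k+1)r_t/\gamma$ after exploring $a_j$. Both are zero in all other cases. Let
$$\hat g_t(\mathbf 1)=\hat r_{t,0},\qquad \hat g_t(y,e_j)=\hat r_{t,j}+y^\top\hat\theta_t .$$
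At most one of the two summands is nonzero. For the first we use $e^x\le1+x+x^2$. For the second we apply Lemma A.1(i) to $\hat\theta_t/9$ with $v=\pm9\eta y$, whose norm is at most $\gamma/4$. This gives, for every $x\in A$,
$$\mathbb E_te^{\pm\eta\hat g_t(x)}\le1\pm\eta G_t^\top x+\frac{\eta^2(k+1+567k)}\gamma\le\exp\big(\pm\eta G_t^\top x+16\eta\gamma\big). \tag{6}$$

Let $W_t=\sum_{x\in A}\exp(\eta\sum_{s<t}\hat g_s(x))$, and let $\bar x_t$ be the mean of $p_t$. Using (6), apply (1) to $-\eta\hat g_t(x)$ with a union bound over $x$, and apply it once more to $\ln(W_{t+1}/W_t)$. With probability at least $1-2\delta$, for all $x\in A$,
$$\eta\sum_tG_t^\top x-16\eta\gamma T-D\ \le\ \eta\sum_t\hat g_t(x)\ \le\ \ln W_{T+1}\ \le\ \eta\sum_tG_t^\top\bar x_t+16\eta\gamma T+D .$$
For the last inequality we averaged the middle expression of (6) over $p_t$.

Since $D/\eta=36\gamma T$, we obtain $\sum_tG_t^\top(x-\bar x_t)\le104\gamma T$. Finally, $\mathbb E_tr_t\ge G_t^\top\bar x_t-4\gamma$. By the Azuma–Hoeffding inequality, passing to the realized gains costs $O(\sqrt{TD})=O(\gamma T)$ with probability at least $1-\delta$. ∎

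*Proof of Theorem 4.1(ii).* Let $\nu=c/\sqrt\Lambda$ and $\varepsilon=\min\{1/(2k),\ \nu\sqrt{k/T}/12\}$. Draw $\theta\in\mathbb R^{k\times k}$ as in Lemma C.1. In each round draw independent standard Gaussians $\xi_1,\dots,\xi_k$, and let $G_t=(\theta,g_t)$ with
$$g_{t,j}=\nu(\xi_j-\bar\xi)-\theta^\top\mathbf 1/k .$$
The vertex $\mathbf 1$ has gain zero. The vertex $(y,e_j)$ has gain $\theta^\top y'+\nu(\xi_j-\bar\xi)$, where $y'=y-\mathbf 1/k$. Since $|\theta^\top y'|\le\varepsilon k\le1/2$, Lemma B.1 applies.

We have $\|y'\|^2=k-1$, so the noise has variance exactly $\nu^2\|y'\|^2/k$. Apply Lemma C.1 with $l=k$, $\rho=\sqrt k$ and $\tau=\nu/\sqrt k$, assigning $y'=0$ to the vertex $\mathbf 1$. The forecaster's expected gain per round is at most $\varepsilon^2\sqrt{2kT}/\nu\le\varepsilon k/8$.

A vertex that selects a largest entry in every row of $\theta$ has expected gain $\varepsilon k/4$. So $\mathbb ER_T\ge\varepsilon kT/8$. Truncating and fixing the worst $\theta$ completes the proof. ∎

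## 5 Upper bounds on the gap

In this section $A$ spans $\mathbb R^n$ linearly. Any action set can be put in this form by deleting coordinates that are linear functions of the others on $A$. This preserves the game and the 0/1 property.

**Theorem 5.1.** *For every such $A$ and every $T$, the minimax regrets against adaptive adversaries satisfy*
$$\mathcal R_T(A)\le O(\sqrt n\,\Lambda)\,\mathcal R_T(P).$$
*If $A\subseteq\{0,1\}^n$, then*
$$\mathcal R_T(A)\le O(n^{1/4}\Lambda^{3/2})\,\mathcal R_T(P).$$

The proof needs two lower bounds for inner points. In the first, the adversary keeps subtracting what the forecaster has learned.

**Lemma 5.2.** $\mathcal R_T(P)=\Omega\big(\min\{T,\sqrt{nT}\}/\sqrt\Lambda\big)$.

*Proof.* Fix a nonzero $x_0\in A$ and use only gain vectors orthogonal to it. After projecting along $x_0$, we may assume that $P$ is full-dimensional in $\mathbb R^{n'}$, where $n'=n-1$, and that $0\in P$. Let $h(G)=\max_{x\in P}G^\top x$. Then $\|G\|_A\le h(G)+h(-G)$.

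We choose coordinates as for the $\ell$-position of Figiel and Tomczak-Jaegermann [1979]. For a standard Gaussian vector $Z$, the function $M\mapsto\mathbb Eh(MZ)$ is coercive, so it attains a minimum on $\{\det M=1\}$. After a linear change of coordinates the identity is a minimizer. Let $w=\mathbb Eh(Z)$. For any matrix $M$ and small $s>0$,
$$w\det(I+sM)^{1/n'}\le\mathbb Eh(Z+sMZ)\le w+s\,\mathbb Eh(MZ).$$
Letting $s\to0$ gives
$$\mathbb Eh(MZ)\ge w\operatorname{Tr}(M)/n'. \tag{7}$$

Let $\nu=c/(w\sqrt\Lambda)$ and $\varepsilon=\nu\min\{1,\sqrt{n'/T}\}$. Draw independent standard Gaussian vectors $\theta,Z_1,\dots,Z_T$. Let $\mathcal F_t$ be the transcript of actions and observations up to round $t$. The adversary plays
$$G_t=\varepsilon(\theta-\mu_t)+\nu Z_t,\qquad\mu_t=\mathbb E[\theta\mid\mathcal F_{t-1}].$$
Put $\hat x_t=x_t/\|x_t\|$, or $\hat x_t=0$ if $x_t=0$. Given $\mathcal F_{t-1}$, the vector $\theta$ is Gaussian with covariance
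$$\Sigma_t=\Big(I+\frac{\varepsilon^2}{\nu^2}\sum_{s<t}\hat x_s\hat x_s^\top\Big)^{-1}.$$
So, given $\mathcal F_{t-1}$, the vector $G_t$ is a centered Gaussian with covariance at most $2\nu^2I$. Its expected norm $\|G_t\|_A$ is at most $3\nu w$, and Lemma B.1 applies by (8). The forecaster's expected gain is zero. Hence $\mathbb ER_T=\mathbb Eh(S)$, where $S=\sum_tG_t$.

The component of $G_t$ along $\hat x_t$ is observed. The component of $Z_t$ orthogonal to $\hat x_t$ never affects the transcript. Therefore
$$\mathbb E[S\mid\theta,\mathcal F_T]=b+\varepsilon\Pi(\theta-\mu_{T+1}),\qquad\Pi=\sum_t(I-\hat x_t\hat x_t^\top),$$
where $b$ is determined by $\mathcal F_T$ and $\mathbb Eb=\mathbb ES=0$.

Write $\theta-\mu_{T+1}=\Sigma^{1/2}Z$ with $\Sigma=\Sigma_{T+1}$. Then $Z$ is standard Gaussian and independent of $\mathcal F_T$. It follows that $\mathbb E[S\mid Z]=MZ$ for $M=\varepsilon\,\mathbb E[\Pi\Sigma^{1/2}]$.

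From $\operatorname{Tr}\Sigma^{-1}\le2n'$ and convexity we get $\operatorname{Tr}\Sigma^{1/2}\ge n'/\sqrt2$. As $\Sigma\preceq I$,
$$\operatorname{Tr}(\Pi\Sigma^{1/2})\ge T(n'/\sqrt2-1)\ge Tn'/2 .$$
Jensen's inequality and (7) give $\mathbb Eh(S)\ge\mathbb Eh(MZ)\ge\varepsilon wT/2$. ∎

The second bound extends the lower bound of Shamir [2015] for the solid cube to short horizons, at a logarithmic loss.

**Lemma 5.3.** *If $A\subseteq\{0,1\}^n$ projects onto $\{0,1\}^k$ on some $k\ge1$ coordinates, then $\mathcal R_T(P)=\Omega\big(\min\{T,k\sqrt T\}/\Lambda\big)$.*

*Proof.* Use gains supported on these coordinates, so that we may take $P=[0,1]^k$. Let $\nu=c/\sqrt\Lambda$ and $\varepsilon=c\min\{1,k/\sqrt{T\Lambda}\}$. Draw a uniform $\sigma\in\{\pm1\}^k$ once.

In each round draw a uniform index $i$ and a standard Gaussian vector $Z$. Also draw a number $\xi$ with density $(1+\varepsilon\sigma_i\operatorname{sign}\xi)\varphi(\xi)$, where $\varphi$ is the standard Gaussian density. Play
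$$G_t=\nu(\xi e_i+Z/k).$$
Since $\|G_t\|_A\le\nu(|\xi|+\|Z\|_\infty)$, Lemma B.1 applies. Given $\sigma$, the mean of $G_t$ is $\nu\varepsilon\sqrt{2/\pi}\,\sigma/k$.

The action $0$ reveals nothing. For $x\ne0$, the observation divided by $\nu$ has density
$$f^\sigma=\frac1k\sum_i(f_i+\varepsilon\sigma_i\psi_i).$$
Here $f_i$ is the centered Gaussian density of variance $x_i^2+\|x\|^2/k^2$, and $\psi_i$ is a function independent of $\sigma$ with $|\psi_i|\le f_i$. Let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ flipped. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$\sum_i\operatorname{KL}\big(f^\sigma,f^{\sigma^{(i)}}\big)\le\frac{8\varepsilon^2}k\int\frac{\sum_if_i^2}{\sum_if_i}\le\frac{8\varepsilon^2}k\int\max_if_i=O\Big(\frac{\varepsilon^2\Lambda}k\Big).$$
For the last step, note that the standard deviations of the $f_i$ lie in $O(\Lambda)$ intervals of the form $[s/2,s]$. Within one interval, every $f_i$ is at most twice the centered Gaussian density with standard deviation $s$.

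By the chain rule, the divergence between the transcripts under $\sigma$ and $\sigma^{(i)}$, averaged over $i$, is $O(T\varepsilon^2\Lambda/k^2)\le1/2$. By Pinsker's inequality their average total variation distance is at most $1/2$.

Let $x^*=(\mathbf 1+\sigma)/2$. Pairing $\sigma$ with $\sigma^{(i)}$ in coordinate $i$ now gives $\mathbb E\|x_t-x^*\|_1\ge k/4$. The expected regret to $x^*$ is thus at least $\nu\varepsilon\sqrt{2/\pi}\,T/4$. ∎

*Proof of Theorem 5.1.* Zimmert and Lattimore [2022, Theorem 6] show that on $N$ actions in $\mathbb R^n$, regret $O(\sqrt{nT\ln(N/\delta)})$ is achievable against adaptive adversaries with probability at least $1-\delta$. We use this with $\delta=1/(2T)$.

In the norm with unit ball $\operatorname{conv}(A\cup-A)$, the set $A$ contains a $1/T$-net with at most $(3T)^n$ points. Playing only on the net adds at most $1$ to the regret. So $\mathcal R_T(A)=O(\min\{T,n\sqrt{T\Lambda}\})$, and Lemma 5.2 gives the first claim.

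For $A\subseteq\{0,1\}^n$, let $k$ be the largest number to which Lemma 5.3 applies. The Sauer–Shelah lemma [Sauer, 1972] gives $|A|\le(n+1)^k$. Hence $\mathcal R_T(A)=O(\min\{T,\sqrt{nkT\Lambda}\})$. Since $\sqrt{nk}\le n^{1/4}\max\{\sqrt n,k\}$, Lemmas 5.2 and 5.3 give the second claim. ∎

Define the *learning time* $T^*(X)$ as the least $T$ such that $\mathcal R_{T'}(X)\le T'/\ln^2n$ for all $T'\ge T$.

**Corollary 5.4.** *Up to powers of $\ln n$, the ratio $T^*(A)/T^*(P)$ is at most $n$ for all polytopes and at most $\sqrt n$ for 0/1 polytopes. Both bounds are attained, up to such powers, for infinitely many $n$.*

*Proof.* The preceding proof gives $T^*(A)=\tilde O(n^2)$, and $T^*(A)=\tilde O(nk)$ in the 0/1 case. Lemma 5.2 at $T=n$ gives $T^*(P)>n$. Lemma 5.3 at $T=k^2$ gives $T^*(P)>k^2$. As $nk\le\sqrt n\max\{n,k^2\}$, the upper bounds follow.

Both examples have $T^*(P)=\tilde O(n)$. In the first, horizons beyond $4^n$ are covered by the general bound $O(n\sqrt{T\Lambda})$. Theorem 3.1(ii) gives $T^*(A)=\Omega(n^2)$ for the first example, and Theorem 4.1(ii) gives $T^*(A)=\Omega(n^{3/2})$ for the second. The second example spans a hyperplane, so one coordinate is deleted to make it spanning. ∎

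## 6 Concluding remarks

By Theorem 3.1, there is no general way to turn a forecaster for $P$ into one for its vertices while losing only logarithmic factors in regret. Better projections or decompositions in an algorithm like CombEXP cannot change this.

We leave three questions open.

1. Theorem 5.1 is proved only for adaptive adversaries. Our examples apply to oblivious adversaries too, but we have not excluded larger gaps there.
2. For 0/1 polytopes we determined the worst ratio of learning times, but not of regrets. Up to logarithmic factors, the latter lies between $n^{1/6}$ and $n^{1/4}$. Moreover, Theorem 4.1 gives a gap only for $n\ll T\ll n^{5/2}$.
3. Both examples explore at inner points whose losses are necessarily small. We do not know whether a polynomial gap is possible when all actions have the same number of ones, as perfect matchings do.

## A Concentration inequalities

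For a centered Gaussian vector $Z$ and $u>0$, Gaussian concentration gives
$$\mathbb P\big[\|Z\|_A>(1+\sqrt{\pi u})\,\mathbb E\|Z\|_A\big]\le e^{-u}. \tag{8}$$
Here we used that each $Z^\top x$, $x\in A$, has standard deviation at most $\sqrt{\pi/2}\,\mathbb E\|Z\|_A$.

The next lemma controls the estimates obtained from probes. Its first bound does not involve the dimension.

**Lemma A.1.** *Let $a\in\mathbb R$ and $\theta\in\mathbb R^d$ satisfy $a^2+\|\theta\|^2\le1$, and let $\sigma$ be uniform on $\{\pm1\}^d$. Using an independent coin, let $\hat\theta=(a+\theta^\top\sigma)\sigma/q$ with probability $q$, and $\hat\theta=0$ otherwise. Then:*

*(i) $\mathbb Ee^{v^\top\hat\theta}\le1+v^\top\theta+7\|v\|^2/q$ whenever $\|v\|\le q/4$.*

*(ii) $\mathbb Ee^{\mu\|\hat\theta\|^2}\le1+2\mu d/q$ whenever $0\le\mu\le q^2/(4d)$.*

*Proof.* For $\|w\|\le1$ and an independent standard Gaussian $\xi$,
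$$\mathbb Ee^{(w^\top\sigma)^2/4}=\mathbb Ee^{\xi w^\top\sigma/\sqrt2}\le\mathbb Ee^{\xi^2/4}=\sqrt2 .$$
Let $U=a+\theta^\top\sigma$. Giving $a$ an independent random sign does not change the law of $U^2$, so $\mathbb Ee^{U^2/4}\le\sqrt2$ too.

For (i), assume $v\neq0$ and let $X=U\,v^\top\sigma/\|v\|$. The AM–GM and Cauchy–Schwarz inequalities give $\mathbb Ee^{|X|/4}\le\sqrt2$. Comparing power series, for $s=\|v\|/q\le1/4$,
$$\mathbb Ee^{sX}\le1+s\,\mathbb EX+16s^2(\sqrt2-1)\le1+s\,\mathbb EX+7s^2 .$$
Now use $\mathbb Ee^{v^\top\hat\theta}=1+q(\mathbb Ee^{sX}-1)$ and $\mathbb EX=v^\top\theta/\|v\|$.

For (ii), let $s=4\mu d/q^2\le1$. By convexity, the expectation is $1+q(\mathbb Ee^{sU^2/4}-1)\le1+qs(\sqrt2-1)$. ∎

## B Truncating unbounded gains

Our lower bounds use Gaussian noise. The following standard step makes the gain vectors valid. Its error is negligible compared with each of those bounds.

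**Lemma B.1.** *Suppose an adversary satisfies $\mathbb E\|G_t\|_A^2\le1$ and $\mathbb P[\|G_t\|_A>1]\le(nT)^{-8}$ for all $t$. Suppose it forces expected regret at least $R$ on every forecaster playing in $X\subseteq P$. After its invalid vectors are replaced by zero, it forces expected regret at least $R-1/(nT)$.*

*Proof.* Extend the forecaster arbitrarily to observations outside $[-1,1]$, and couple the two games. They agree unless some vector is invalid, an event $E$ of probability at most $T(nT)^{-8}$. The two regrets are at most $2\sum_t\|G_t\|_A$ and $2T$ in absolute value. By Cauchy–Schwarz, their expectations differ by at most $4T\sqrt{\mathbb P[E]}\le1/(nT)$. ∎

## C Learning under Gaussian noise

This is a variant of Assouad's method in which the noise level may depend on the action. Matrices are treated as vectors.

**Lemma C.1.** *Let $\theta\in\mathbb R^{k\times l}$ have independent rows. Each row is zero with probability $1/2$, and otherwise uniform on $\{\pm\varepsilon e_1,\dots,\pm\varepsilon e_l\}$. Suppose every action determines a vector $y$ with $\|y\|\le\rho$ and a noise level $\varsigma\ge\tau\|y\|$. Playing it reveals $\theta^\top y+\varsigma\xi$, where $\xi$ is a fresh standard Gaussian. Then, for every forecaster and every $t\le T$,*
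$$\mathbb E\,\theta^\top y_t\le\frac{\varepsilon^2\rho}\tau\sqrt{\frac{2T}l}.$$

*Proof.* Let $N_{bi}=\sum_{s\le T}y_{s,bi}^2/\|y_s\|^2$, with $0/0=0$. Then $\sum_{b,i}N_{bi}\le T$.

Condition on all rows except row $b$. Let $\mathbb P_b^0$ and $\mathbb P_{bi}^\pm$ be the laws of the transcript when row $b$ equals $0$ and $\pm\varepsilon e_i$, respectively. The chain rule gives
$$\operatorname{KL}(\mathbb P_b^0,\mathbb P_{bi}^\pm)\le\frac{\varepsilon^2\,\mathbb E_b^0N_{bi}}{2\tau^2}.$$
The squared Hellinger distance is at most the divergence. By the triangle inequality,
$$H_{bi}^2:=\int\Big(\sqrt{d\mathbb P_{bi}^+}-\sqrt{d\mathbb P_{bi}^-}\Big)^2\le\frac{2\varepsilon^2\,\mathbb E_b^0N_{bi}}{\tau^2}.$$
Row $b$ is zero with probability $1/2$, so the average of $\mathbb E_b^0N_{bi}$ over the other rows is at most $2\,\mathbb EN_{bi}$. Hence $\sum_{b,i}\mathbb EH_{bi}^2\le4\varepsilon^2T/\tau^2$.

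By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\,\theta^\top y_t&=\frac\varepsilon{4l}\sum_{b,i}\mathbb E\int y_{t,bi}\,d(\mathbb P_{bi}^+-\mathbb P_{bi}^-)\\&\le\varepsilon\Big(\frac1{4l}\sum_{b,i}\mathbb EH_{bi}^2\Big)^{1/2}\Big(\frac2{4l}\sum_{b,i}\mathbb E\int y_{t,bi}^2\,d(\mathbb P_{bi}^++\mathbb P_{bi}^-)\Big)^{1/2}.\end{aligned}$$
The first bracket is at most $\varepsilon^2T/(l\tau^2)$. The second is at most $2\,\mathbb E\|y_t\|^2\le2\rho^2$. ∎
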